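# On the Absence of Training Points from RKME Specifications: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware is published with a *specification*, usually a reduced kernel mean embedding (RKME), in which $m$ weighted synthetic points summarize $n$ training points. Lei, Tan and Zhou (2024) state that, for the Gaussian kernel, a continuous data distribution and $m<n/2$, almost surely no synthetic point is a training point. This paper gives a short, self-contained proof. Once all training points but one are fixed, the remaining point can be copied only if it is a zero of one of countably many nonzero analytic functions. The argument covers every dimension, every local minimizer and every $m<n$, which is the best possible range. We also show that the exponential bound stated in the same work for approximate copies is false.

## 1 Introduction

In the learnware paradigm [Zhou and Tan, 2024], developers share trained models and keep their data. Each model carries a specification by which users can find it. The RKME specification [Wu et al., 2023] consists of synthetic points in the same space as the data, so one must ask whether any of them is a real record.

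Lei et al. [2024], cited below as LTZ, answer this question in their Theorem 3.4: for a continuous distribution and $m<n/2$, the probability of a copy is zero. This is the non-disclosure claim of their abstract, and we take it as their main theorem. Their argument studies the set of all datasets that produce a given specification. It passes through twelve auxiliary statements, covering uniqueness of the minimizer, Sard's theorem, Jacobian ranks, manifold structure and tangent spaces, and ends with a dimension count. It is written out for one-dimensional data. We know of no other proof.

Here we fix $n-1$ training points instead of fixing the specification. This reduces the theorem to a countability statement, which follows from one quadratic identity and one algebraic lemma. The lemma adapts the method of Ax [1971] and Rosenlicht [1976], and we prove it in full. Ax's work was first applied to critical points of Gaussian mixtures by Wang [2026]. The contributions are as follows:

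- We give a short proof of LTZ's Theorem 3.4 that uses none of their lemmas. Without additional steps, it covers all dimensions, all local minimizers and the sharp range $m<n$.

- We give a counterexample to LTZ's Theorem 3.5, which asserts that approximate copies are exponentially unlikely.

## 2 Preliminary

**RKME specification.** Fix $\gamma>0$ and $d\ge1$. Let $k(x,y)=e^{-\gamma\|x-y\|^2}$ on $\mathbb R^d$, let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. An RKME of size $m\ge1$ for a dataset $D=(x_1,\dots,x_n)$ is a minimizer of

$$
F(\beta,z)=\Big\|\frac1n\sum_{i=1}^n k_{x_i}-\sum_{j=1}^m\beta_jk_{z_j}\Big\|_{\mathcal H},\qquad \beta_j\in\mathbb R,\quad z_j\in\mathbb R^d. \tag{1}
$$

The *residual* of $(\beta,z)$ is the real-analytic function

$$
r=\sum_{i=1}^n k_{x_i}-n\sum_{j=1}^m\beta_jk_{z_j},
$$

so that $F=\|r\|_{\mathcal H}/n$.

**Data distribution.** The $x_i$ are drawn independently from a distribution $\mathcal P$. We call $\mathcal P$ *continuous* if it gives no mass to the zero set of any nonzero real-analytic function on $\mathbb R^d$. This includes every distribution with a density, which is the meaning used in LTZ's proof (their Appendix C.4). For $d=1$ it includes every distribution without atoms.

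Appendix B lists the standard facts we use, and Appendix C contains the proofs.

## 3 Specification copies no training point

**Quantifying approach.** We use the risk introduced by LTZ.

**Definition 3.1** (Consistency risk)**.** *For a tolerance $\delta\ge0$, the consistency risk $R_C(\mathcal P)$ is the probability, over $D\sim\mathcal P^n$, that the released RKME satisfies $\|z_j-x_i\|\le\delta$ for some $i$ and $j$.*

In this section $\delta=0$, as in LTZ's Theorem 3.4.

**Technical overview.** At a minimizer, the residual and its gradient vanish at every synthetic point. If $x_n$ is a synthetic point, its term $k_{x_n}$ can be absorbed into the synthetic terms. The residual then solves equations that involve only $x_1,\dots,x_{n-1}$. These equations have countably many solutions, and an independent $x_n$ almost surely misses the zeros of all the nonzero ones.

### 3.1 Consistency risk evaluation

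We begin with the first-order conditions.

**Proposition 3.2.** *Let $x_1,\dots,x_n$ be distinct and $m<n$. Then no residual is the zero function, and the residual of every local minimizer of (1) satisfies*

$$
r(z_j)=0,\qquad \nabla r(z_j)=0\qquad(1\le j\le m). \tag{2}
$$

Now fix $x_1,\dots,x_{n-1}$ and put $g=\sum_{i<n}k_{x_i}$. A *stationary residual of $g$* is a function $r$ such that

$$
r=g+\sum_{a=1}^{\ell}c_ak_{p_a},\qquad r(p_a)=0,\quad\nabla r(p_a)=0\quad(1\le a\le\ell), \tag{3}
$$

for some $\ell\ge0$, nonzero reals $c_a$ and distinct points $p_a\in\mathbb R^d$. The $p_a$ may coincide with data points.

**Proposition 3.3.** *For every $x_1,\dots,x_{n-1}\in\mathbb R^d$, the function $g$ has at most countably many stationary residuals.*

Together with Fubini's theorem, the two propositions give the main result.

**Theorem 3.4.** *Let $d\ge1$ and $m<n$, and let $\mathcal P$ be continuous. Almost surely, every local minimizer of (1) satisfies $z_j\ne x_i$ for all $i$ and $j$. In particular, $R_C(\mathcal P)=0$ for $\delta=0$, whichever minimizer is released.*

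### 3.2 Data preservation and specification size

The range $m<n$ cannot be enlarged. If $m\ge n$, the minimum of (1) is zero. Linear independence of the functions $k_x$ then forces every training point to appear in every global minimizer. The risk of an exact copy is therefore $0$ for $m<n$ and $1$ for $m\ge n$.

## 4 Specification can lie close to a training point

LTZ's Theorem 3.5 asserts that $R_C(\mathcal P)=O(e^{-(n-2m)})$ for every continuous distribution on the line. Its proof (their Appendix C.5) fixes the tolerance at $\delta=\sigma/n$, where $\sigma^2$ is the variance of $\mathcal P$. Fixing $n-1$ points also shows that this bound fails.

**Proposition 4.1.** *Let $d=m=1$, $n\ge2$ and $\gamma>0$, and let $\mathcal P$ be uniform on $[0,1]$. Then $R_C(\mathcal P)\ge\delta$ for every $\delta\in[0,1]$, whichever global minimizer is released.*

For $\delta=\sigma/n$ this gives $R_C(\mathcal P)\ge1/(\sqrt{12}\,n)$, which is not $O(e^{-(n-2)})$.

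**Remark.** LTZ's main text also relates the tolerance to the minimum spacing of the dataset. If $\delta$ equals that spacing and $n\ge3$, the same example has $R_C(\mathcal P)\ge1/(4n(n-2))$, which again rules out an exponential bound.

## 5 Discussion

The proof is short because it never describes how the minimizer depends on the data. It needs no uniqueness statement, Jacobian rank or dimension count. The condition $m<n$ enters only to ensure $r\ne0$. The Gaussian kernel enters through its positive definiteness and its quadratic exponent.

Theorem 3.4 excludes exact copies only, and Proposition 4.1 shows that near copies behave differently. LTZ's bounds for linkage and inference attacks (their Theorems 4.2 and 4.4) concern separate privacy games. We neither use nor prove them.

## 6 Concluding remarks

For continuously distributed data, a Gaussian RKME with fewer points than its dataset almost surely contains no training point. The reason is that the other training points confine any point that could be copied to a null set.

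# A Related work

## A.1 Related work of RKME

The RKME specification is due to Wu et al. [2023]. The consistency risk and the statement for $m<n/2$ are due to LTZ. Problem (1) is also studied as weighted quantization in maximum mean discrepancy. In that setting, Logarajah et al. [2026] record the first-order conditions and show, on the line, that weights are nonzero at local minima with positive error. Proposition 3.2 is the same observation in $\mathbb R^d$.

## A.2 Related work of Gaussian critical points

The closest work in method is that of Wang [2026], who combined analytic curve selection with Ax's transcendence theorem to show that a homoscedastic Gaussian mixture has finitely many critical points. Okuno [2026] and Améndola and Rodriguez [2026] extended this to unequal covariances. Wang's theorem implies the case $\ell=1$ of Proposition 3.3, and we share with these papers the plan of excluding an analytic arc of solutions. Proposition 3.3 must also handle several interacting centers with unknown signed weights.

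Both steps of Lemma C.2 are classical devices of differential algebra, from the proofs of Ax's theorem and of Liouville's theorem on elementary integrals [Ax, 1971, Rosenlicht, 1976]. Lemma C.1 is a weak form of curve selection [Łojasiewicz, 1965]. The expansion that ends the proof of Proposition 3.3 is the stress-energy computation of rigidity theory [Connelly, 1982]. What this paper adds is the reduction to stationary residuals and the use of these tools to show that they are countable.

# B Background

We use three standard facts.

**(B1) Positive definiteness.** For distinct points $p_1,\dots,p_\ell$, the matrix $(k(p_a,p_b))_{a,b}$ is positive definite. Equivalently, the functions $k_{p_a}$ are linearly independent [Wendland, 2005, Chapter 6].

**(B2) Analytic zeros.** A nonzero real-analytic function on a connected open subset of $\mathbb R^d$ vanishes to finite order at each zero. Its zero set is Lebesgue null [Mityagin, 2020], and is discrete if $d=1$.

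**(B3) Extension of derivations.** A *derivation* of a field containing $\mathbb R$ is an $\mathbb R$-linear map $\partial$ of the field to itself with $\partial(fh)=f\,\partial h+h\,\partial f$. It extends uniquely to every algebraic extension [Lang, 2002, Chapter VIII, §5]. By uniqueness, the extension preserves intermediate fields and commutes with automorphisms over the base field.

We identify analytic functions of $t$ with their Taylor series at $0$, inside the field $\mathbb R((t))$ of formal Laurent series. A prime denotes $d/dt$. Derivations of $\mathbb R((t))$ are not assumed continuous, so they need not satisfy $\partial e^u=e^u\,\partial u$.

# C Proofs

## C.1 Lemmas

**Lemma C.1.** *Let $f$ be real-analytic on an open set $\Omega\subset\mathbb R^N$. If its zero set $S$ is uncountable, then $S$ contains a nonconstant analytic arc.*

*Proof.* Among the analytic submanifolds of $\Omega$ that meet $S$ in an uncountable set, choose one, $M$, of least dimension. This dimension is positive. Countably many coordinate balls cover $M$, so we may assume that $M$ is a coordinate ball.

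Suppose $f|_M\not\equiv0$. By (B2), each point of $S\cap M$ lies in a set $\{h=0,\ \nabla h\ne0\}$, where $h$ is a partial derivative of $f|_M$ of some order $\ge0$. These are countably many analytic submanifolds of smaller dimension. One of them meets $S$ in an uncountable set, a contradiction. Hence $M\subset S$, and any coordinate segment in $M$ is the required arc. $\square$

**Lemma C.2.** *Let $u_\nu,w_\nu$ be finitely many real power series in $t$, and let $K_\nu=e^{u_\nu}$. Suppose that every derivation $\partial$ of $\mathbb R((t))$ satisfies*

$$
\sum_\nu w_\nu\,\theta_\nu(\partial)=0,\qquad\text{where}\quad\theta_\nu(\partial)=\frac{\partial K_\nu}{K_\nu}-\partial u_\nu .
$$

*Then $\phi=\sum_\nu w_\nu(0)\,u_\nu$ is constant.*

*Proof.* **Step 1: the coefficients can be frozen at $t=0$.** If $\partial$ is a derivation, so is the commutator $\tilde\partial f=(\partial f)'-\partial(f')$. Using $K_\nu'=u_\nu'K_\nu$, we find

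$$
\theta_\nu(\tilde\partial)=\frac{(\partial K_\nu)'-u_\nu'\,\partial K_\nu}{K_\nu}-(\partial u_\nu)'=\theta_\nu(\partial)'.
$$

Iterating, the hypothesis gives $\sum_\nu w_\nu\,\theta_\nu(\partial)^{(j)}=0$ for all $j\ge0$. If no $\theta_\nu(\partial)$ has a pole, setting $t=0$ in these identities shows, coefficient by coefficient, that

$$
\sum_\nu w_\nu(0)\,\theta_\nu(\partial)=0. \tag{4}
$$

Since $\theta_\nu(t^q\partial)=t^q\theta_\nu(\partial)$, poles can be cleared by taking $q$ large. So (4) holds for every derivation.

**Step 2: differentiate with respect to $\phi$.** Suppose $\phi$ is not constant. Then it is transcendental over $\mathbb R$, because the powers of $\phi-\phi(0)$ vanish to distinct orders. Complete $\phi$ to a transcendence basis of $\mathbb R((t))$ over $\mathbb R$, and let $L$ be the field generated over $\mathbb R$ by the other basis elements. Then $\mathbb R((t))$ is algebraic over the rational function field $L(\phi)$. By (B3), $d/d\phi$ extends to a derivation $\partial$ of $\mathbb R((t))$ and of its algebraic closure. For this derivation, (4) reads

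$$
\sum_\nu w_\nu(0)\,\frac{\partial K_\nu}{K_\nu}=\partial\phi=1.
$$

Let $G$ be the group of a finite Galois extension of $L(\phi)$ containing every $K_\nu$. Applying each $\tau\in G$ and adding, we obtain

$$
\sum_\nu w_\nu(0)\,\frac{\partial N_\nu}{N_\nu}=|G|,\qquad N_\nu=\prod_{\tau\in G}\tau K_\nu\in L(\phi)\setminus\{0\}.
$$

The logarithmic derivative of a nonzero rational function of $\phi$ vanishes at $\phi=\infty$. So the left side vanishes there, while the right side is a positive integer. This is a contradiction. $\square$

## C.2 Proof of Proposition 3.2

*Proof.* Since $m<n$, some $x_i$ differs from every $z_j$, so $r\ne0$ by (B1). The reproducing property gives

$$
\frac{\partial\|r\|_{\mathcal H}^2}{\partial\beta_j}=-2n\,r(z_j),\qquad \nabla_{z_j}\|r\|_{\mathcal H}^2=-2n\beta_j\nabla r(z_j).
$$

Both vanish at a local minimizer, so it remains to show that $\beta_j\ne0$.

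Suppose $\beta_j=0$. By (B2), there are points $y$ arbitrarily near $z_j$ with $r(y)\ne0$. Replace $(\beta_j,z_j)$ by $(r(y)/n,\,y)$, which is an arbitrarily small change because $r(z_j)=0$. The squared norm of the residual drops to $\|r-r(y)k_y\|_{\mathcal H}^2=\|r\|_{\mathcal H}^2-r(y)^2$, a contradiction. $\square$

## C.3 Proof of Proposition 3.3

*Proof.* Fix $\ell\ge1$. The parameters $(c,p)$ with nonzero weights and distinct centers form an open set. Within it, the solutions of (3) are the zeros of the analytic function $\sum_{a\le\ell}\big(r(p_a)^2+\|\nabla r(p_a)\|^2\big)$. By Lemma C.1, it suffices to show that every analytic arc $(c(t),p(t))$, $|t|<\varepsilon$, of solutions is constant.

Append the data as constant terms, $c_{\ell+i}=1$ and $p_{\ell+i}=x_i$ for $1\le i<n$, so that $r=\sum_ac_ak_{p_a}$. For all indices $a,b$, put

$$
u_{ab}=-\gamma\|p_a-p_b\|^2,\qquad K_{ab}=e^{u_{ab}},\qquad w_{ab}=c_ac_bK_{ab}.
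$$

For $a\le\ell$, the equations (3) give $\sum_bw_{ab}=0$ and $\sum_bw_{ab}(p_a-p_b)=0$. Since $w_{ab}=w_{ba}$, it follows that

$$
\sum_{a,b}w_{ab}(s_a+s_b)=0,\qquad\sum_{a,b}w_{ab}\langle p_a-p_b,\,v_a-v_b\rangle=0 \tag{5}
$$

for any scalars $s_a$ and vectors $v_a$ that vanish for $a>\ell$. This holds over $\mathbb R((t))$, and also over $\mathbb R$ with $w$ and $p$ evaluated at $t=0$.

**Step 1: Lemma C.2 applies.** Let $E=\sum_{a,b}w_{ab}$, and let $\partial$ be any derivation of $\mathbb R((t))$. The product rule and (5), with $v_a=\partial p_a$ and $s_a=\partial c_a/c_a$, give

$$
\sum_{a,b}w_{ab}\,\partial u_{ab}=0,\qquad\sum_{a,b}w_{ab}\,\frac{\partial K_{ab}}{K_{ab}}=\partial E.
$$

For $\partial=d/dt$ the two left sides agree, so $E'=0$. Thus $E$ is a real constant, and $\partial E=0$ for every derivation. Both sums therefore vanish for every derivation, and Lemma C.2 shows that

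$$
\phi(t)=\sum_{a,b}w_{ab}(0)\,u_{ab}(t)
$$

is constant.

**Step 2: the arc is constant.** Fix $t$ and put $v_a=p_a(t)-p_a(0)$, which vanishes for $a>\ell$. Expanding the square,

$$
u_{ab}(t)-u_{ab}(0)=-2\gamma\langle p_a(0)-p_b(0),\,v_a-v_b\rangle-\gamma\big(\|v_a\|^2+\|v_b\|^2\big)+2\gamma\langle v_a,v_b\rangle.
$$

Multiply by $w_{ab}(0)$ and sum. The first two terms contribute zero by (5) at $t=0$, which leaves

$$
0=\phi(t)-\phi(0)=2\gamma\sum_{a,b\le\ell}K_{ab}(0)\,\big\langle c_a(0)v_a,\;c_b(0)v_b\big\rangle.
$$

By (B1), applied to each coordinate, $c_a(0)v_a=0$ for all $a\le\ell$. Since $c_a(0)\ne0$, the centers are constant. The weights solve the linear system $\sum_{b\le\ell}K_{ab}c_b=-g(p_a)$, $a\le\ell$, which is invertible by (B1). So they are constant too. $\square$

## C.4 Proof of Theorem 3.4

*Proof.* Let $B$ be the set of datasets with distinct points for which some $(\beta,z)$ satisfies (2) and $z_1=x_n$. It is the projection of a closed set, intersected with an open set. Hence it is $\sigma$-compact and measurable.

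Fix $x_1,\dots,x_{n-1}$, and suppose that $(x_1,\dots,x_n)\in B$. The corresponding residual is

$$
r=g+k_{z_1}-n\sum_{j=1}^m\beta_jk_{z_j}.
$$

Merge equal centers among the $z_j$ and discard zero coefficients. Then (2) shows that $r$ is a stationary residual of $g$. It is nonzero by Proposition 3.2, and $r(x_n)=r(z_1)=0$.

Thus $x_n$ lies in the union of the zero sets of the nonzero stationary residuals of $g$. This union depends only on $x_1,\dots,x_{n-1}$. By Proposition 3.3 it is a countable union of $\mathcal P$-null sets. Fubini's theorem gives $\mathcal P^n(B)=0$.

A continuous distribution has no atoms, so the $x_i$ are almost surely distinct. If they are distinct and a local minimizer has $z_j=x_i$, then Proposition 3.2 puts a permutation of the dataset in $B$. This has probability zero. $\square$

## C.5 Proof of Proposition 4.1 and the remark

*Proof.* Let $\hat\mu=(g+k_{x_n})/n$. For $m=1$, optimizing the weight gives $F^2=\|\hat\mu\|_{\mathcal H}^2-\hat\mu(z)^2$. Since $\hat\mu>0$, the optimal points $z$ are exactly the maximizers of $g+k_{x_n}$.

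Fix $x_1,\dots,x_{n-1}$ and a maximizer $y$ of $g$. It lies between the smallest and largest of these points, since $g$ strictly decreases as one moves away from that interval. Every optimal $z$ satisfies

$$
g(z)+k(x_n,z)\ \ge\ g(y)+k(x_n,y)\ \ge\ g(z)+k(x_n,y).
$$

Hence $|z-x_n|\le|y-x_n|$. A uniform $x_n$ lies within $\delta$ of $y\in[0,1]$ with probability at least $\delta$. This proves the proposition.

For the remark, let $s$ be the minimum spacing of $x_1,\dots,x_{n-1}$. The point $y$ lies between two consecutive ones, and the farther of the two is at distance at least $s/2$. With probability $s/4$, the point $x_n$ falls within $s/4$ of $y$ on that side. Then every spacing of the full dataset is at least $|y-x_n|\ge|z-x_n|$, so $R_C(\mathcal P)\ge\mathbb E[s]/4$.

Finally, the standard formula for uniform spacings is $\Pr(s>h)=(1-(n-2)h)^{n-1}$ for $0\le h\le1/(n-2)$. Integrating gives $\mathbb E[s]=1/(n(n-2))$. $\square$
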